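\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Linear Convergence for\\
Quadratic Decomposable Submodular Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, He and Milenkovic that random coordinate descent (RCD) converges linearly on the dual of \emph{quadratic decomposable submodular function minimization}. The hard part of the theorem is an error bound for a product of cones over base polytopes. It was originally deduced, by rescaling, from a polytope bound that rests on an augmenting path algorithm for submodular flows. We prove it directly, by thresholding a Lagrange multiplier and integrating over the threshold. The only property of submodular functions that we use is the greedy formula for the Lov\'asz extension. The resulting error bound is sharp, and the convergence theorem follows in full, with a constant $9/4$ in its rate lowered to $1$.
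\end{abstract}

\section{Introduction}
A real function $F$ on the subsets of $[N]=\{1,\dots,N\}$ is submodular if $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T\subseteq[N]$. Cut functions of graphs and hypergraphs are the standard examples, and their Lov\'asz extensions measure how much a vector varies across edges. Regularized learning on such structures therefore leads to programs of the form
\[
\min_x\ \|x-a\|^2+\sum_{r\in[R]}[f_r(x)]^p,
\]
in which each $f_r$ is the Lov\'asz extension of a submodular function $F_r$. The exponent $p=1$ gives the proximal form of \emph{decomposable submodular function minimization} (DSFM). The exponent $p=2$ gives \emph{quadratic DSFM} (QDSFM), which covers PageRank and semi-supervised learning on hypergraphs~\cite{LHM}.

The convergence theory was first developed for DSFM. Jegelka et al.~\cite{JBS} wrote its dual as a best approximation problem over a product of base polytopes. Nishihara et al.~\cite{NJJ} used Cheeger's inequality to obtain a linear rate for alternating projections, and Ene and Nguyen~\cite{EN} obtained one for RCD. Ene, Nguyen and V\'egh~\cite{ENV} sharpened and simplified both analyses through a proximity lemma: a tuple of bases whose sum is close to a feasible target is close to a tuple whose sum equals the target. They construct the second tuple by augmenting along shortest paths in an exchange graph, and rely on Fujishige and Zhang~\cite{FZ} for feasibility and termination. Li and Milenkovic~\cite{LM} extended the lemma to weighted norms.

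For QDSFM, Li, He and Milenkovic~\cite{LHM} found a dual in which the polytopes become cones. Their main result, \cite[Theorem~4.4]{LHM}, is an explicit linear rate for RCD on this dual.\footnote{An expanded version of \cite{LHM} appeared as \cite{LHM2}. Our statement numbers, and our comments on proofs, refer only to arXiv:1806.09842.} The proof rescales a feasible point onto a fixed cross-section of the cones, estimates the error this creates, and invokes the weighted proximity lemma. Three further lemmas then analyze one step of the algorithm. We know of no simpler earlier proof. Hoffman's bound~\cite{Hoffman} yields some linear rate, but does not by itself give the constant. The recent almost-linear-time solver of Yoshida~\cite{Yoshida} is a different algorithm, specific to hypergraph cut functions.

Here we prove the theorem without submodular flows and without rescaling. First, we establish a proximity lemma for the cones themselves (Lemma~\ref{lem:prox}). We do not construct a nearby tuple. We take the nearest one, and bound its distance by a single integral over the level sets of its Lagrange multiplier. Second, we deduce the theorem, with a slightly better constant, from the Pythagorean inequality for projections (Theorem~\ref{thm:main}). This also bypasses a rescaling estimate that is off by a factor of two in \cite{LHM} (Section~\ref{app:const} of the Supplement). Finally, we observe that the same proof covers any mixture of terms with $p=1$ and $p=2$.

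The individual tools are classical. Bounding a distance through the multipliers of a projection is a standard approach to Hoffman constants~\cite{GHR,PVZ}. Passing to level sets is standard for submodular functions and total variation~\cite{Edmonds,Lovasz,Bach,CD}, and it also underlies Cheeger's inequality. Our analysis of one RCD step condenses the potential argument of \cite{Nesterov,LX,EN,LHM}. What we believe to be new is the proof of Lemma~\ref{lem:prox}, together with its sharp conic form.

\section{Notation and Problem Formulation}
For $x\in\R^N$ and $S\subseteq[N]$, put $x(S)=\sum_{i\in S}x_i$. Fix submodular functions $F_1,\dots,F_R$ on $[N]$ with $F_r(\emptyset)=0$. The \emph{base polytope} and the \emph{Lov\'asz extension} of $F_r$ are
\begin{align}
B_r&=\{q\in\R^N:\ q(S)\le F_r(S)\text{ for all }S\subseteq[N],\ q([N])=F_r([N])\},\nonumber\\
f_r(x)&=\sum_{k=1}^{N-1}F_r(\{i_1,\dots,i_k\})(x_{i_k}-x_{i_{k+1}})+F_r([N])x_{i_N},\label{eq:lovasz}
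\end{align}
where $i_1,\dots,i_N$ is any ordering of $[N]$ with $x_{i_1}\ge\dots\ge x_{i_N}$. We write $\|\cdot\|$ for the Euclidean norm. For a positive diagonal matrix $V$, let $\|x\|_V^2=\sum_iV_{ii}x_i^2$. For a tuple $y=(y_1,\dots,y_R)$ of vectors in $\R^N$, let $\|y\|_{I(V)}^2=\sum_r\|y_r\|_V^2$. We also set
\[
\rho_r=\max_{q\in B_r}\|q\|_1,\qquad \rho^2=\sum_{r\in[R]}\rho_r^2 .
\]

Given $a\in\R^N$ and a positive diagonal matrix $W$, the QDSFM problem is to minimize $\|x-a\|_W^2+\sum_r[f_r(x)]^2$ over $x\in\R^N$. For nonnegative $f_r$, the dual found in \cite{LHM} is
\begin{equation}\label{eq:dual}
\min_{y,\phi}\ g(y,\phi)=\Big\|\sum_{r\in[R]}y_r-2Wa\Big\|_{W^{-1}}^2+\|\phi\|^2
\quad\text{s.t. }(y_r,\phi_r)\in C_r\text{ for all }r\in[R],
\end{equation}
where $C_r=\{(y_r,\phi_r):\phi_r\ge0,\ y_r\in\phi_rB_r\}$. The convergence theorem is a statement about \eqref{eq:dual} alone. Our proof of it uses neither the primal problem nor any sign condition on $F_r$.

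We abbreviate $z=(y,\phi)$, call $z_r=(y_r,\phi_r)$ its $r$th block, and denote the feasible set by $C=\prod_rC_r$. Distances are measured in the norm given by
\[
\|z_r\|_\circ^2=\|y_r\|_{W^{-1}}^2+\phi_r^2,\qquad \|z\|_\circ^2=\sum_{r\in[R]}\|z_r\|_\circ^2 .
\]
Let $g^*$ be the optimal value of \eqref{eq:dual}, let $\Xi$ be its set of optimal solutions, and let $d(z,\Xi)=\min_{z'\in\Xi}\|z-z'\|_\circ$. The set $\Xi$ is nonempty and compact, because $C$ is closed and its points satisfy $\|\phi\|^2\le g(z)$ and $\|y_r\|_1\le\rho_r\phi_r$. The objective can be written as
\[
g(z)=\|Az-b\|^2,\qquad\text{where}\quad Az=\Big(W^{-1/2}\sum_{r\in[R]}y_r,\ \phi\Big),\quad b=(2W^{1/2}a,\ 0).
\]

We take three textbook facts for granted.
\begin{itemize}
\item[(F1)] \emph{Greedy formula}~\cite{Edmonds,Lovasz}. The set $B_r$ is a nonempty polytope, and $f_r(x)=\max_{q\in B_r}\langle q,x\rangle$ for all $x\in\R^N$.
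\item[(F2)] \emph{Lagrange multipliers for linear constraints}~\cite{Rock}. Let $P$ be a polyhedron and $M$ a matrix. If $p'$ minimizes a differentiable convex function $h$ over $\{p\in P:Mp=s\}$, then there is a vector $u$ such that $p'$ maximizes $\langle M^{T}u-\nabla h(p'),\,\cdot\,\rangle$ over $P$.
\item[(F3)] \emph{Pythagorean inequality}. In an inner product space, if $p$ is the point of a convex set $K$ nearest to $c$, then $\|p-c\|^2+\|w-p\|^2\le\|w-c\|^2$ for all $w\in K$.
\end{itemize}

\section{Linear Convergence for the QDSFM Problem}
\textbf{RCD Algorithm.} The method of \cite{LHM} repeatedly minimizes $g$ over one random block. Each such minimization is a projection onto one cone $C_r$.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: RCD for \eqref{eq:dual}} (from \cite{LHM})\\
\hline
0: Start from any $z^{(0)}\in C$, for instance $z^{(0)}=0$.\\
1: For $k=0,1,2,\dots$:\\
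2: \quad Draw $r\in[R]$ uniformly, independently of earlier draws.\\
3: \quad Let $z_r^{(k+1)}$ be the point of $C_r$ nearest in $\|\cdot\|_\circ$ to $\big(2Wa-\sum_{r'\ne r}y^{(k)}_{r'},\,0\big)$.\\
4: \quad Keep all other blocks unchanged.\\
\hline
\end{tabular}
\end{center}

Since $A$ has a kernel when $R>1$, we cannot appeal to strong convexity. The following proximity lemma takes its place. All proofs are in the Supplement.

\begin{lemma}\label{lem:prox}
Let $(y,\phi)\in C$, $\phi'\in\R^R_{\ge0}$ and $s\in\sum_r\phi'_rB_r$, and let $V$ be a positive diagonal matrix. There are $y'_r\in\phi'_rB_r$ with $\sum_ry'_r=s$ and
\begin{equation}\label{eq:prox}
\|y-y'\|_{I(V)}\le\sqrt{\frac{\tr V}{2}}\,\bigg[\Big\|\sum_{r\in[R]}y_r-s\Big\|_1+\sum_{r\in[R]}\rho_r|\phi_r-\phi'_r|\bigg].
\end{equation}
\end{lemma}

By (F1), the Minkowski sum $\sum_r\phi'_rB_r$ is the base polytope of $\sum_r\phi'_rF_r$. So the case $\phi=\phi'$ is exactly the lemma that \cite{LHM} imports from \cite{ENV,LM}, and we reprove it along the way. Taking $s$ and $\phi'$ from an optimal solution gives weak strong convexity, with the constant
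\begin{equation}\label{eq:nu}
\nu=\max\big\{\tr(W)\tr(W^{-1}),\ \ \rho^2\tr(W^{-1})+1\big\}.
\end{equation}

\begin{lemma}\label{lem:wsc}
For all $z\in C$ and $z^*\in\Xi$,
\[
\frac{d^2(z,\Xi)}{\nu}\ \le\ \|A(z-z^*)\|^2\ \le\ g(z)-g^* .
\]
\end{lemma}

These two inequalities give the convergence rate.

\begin{theorem}\label{thm:main}
For every $k\ge0$, the iterates of Algorithm 1 satisfy
\[
\mathbb{E}\Big[g(z^{(k)})-g^*+d^2(z^{(k)},\Xi)\Big]
\le\Big[1-\frac{2}{R(1+\nu)}\Big]^k\Big[g(z^{(0)})-g^*+d^2(z^{(0)},\Xi)\Big].
\]
\end{theorem}

Theorem~4.4 of \cite{LHM} is the same inequality with $\nu$ replaced by
\[
\mu(W^{-1},W^{-1})=\max\big\{\tr(W)\tr(W^{-1}),\ \ \tfrac94\rho^2\tr(W^{-1})+1\big\}.
\]
As $1\le\nu\le\mu(W^{-1},W^{-1})$, it follows from Theorem~\ref{thm:main}. We likewise recover \cite[Corollary~4.5]{LHM}, which treats the degree normalization used in PageRank and semi-supervised learning, with $4\beta^{-1}$ in place of $9\beta^{-1}$. Let $S_r$ be the set of elements $i$ such that $F_r(S\cup\{i\})\ne F_r(S)$ for some $S$.

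\begin{corollary}\label{cor:deg}
Let all $F_r$ be nonnegative and let $W=\beta D$, where $\beta>0$ and $D$ is diagonal with $D_{ii}=\sum_{r:\,i\in S_r}\max_S[F_r(S)]^2>0$. For $0<\epsilon\le 1/2$, the expectation in Theorem~\ref{thm:main} is at most $\epsilon$ times its initial value after
\[
O\Big(N^2R\,\max\{1,4\beta^{-1}\}\,\max_{i,j\in[N]}\frac{D_{ii}}{D_{jj}}\,\log\frac1\epsilon\Big)
\]
iterations.
\end{corollary}

\section{Extension to mix-DSFM}
In the mix-DSFM problem of \cite[Section~6]{LHM}, only the terms $f_1,\dots,f_{R_1}$ are squared. Up to an additive constant, its dual is \eqref{eq:dual} with $\phi_r$ frozen at $1$ for $r>R_1$, that is, with $C_r=B_r\times\{1\}$ for those $r$. Our proofs only require each $C_r$ to be a nonempty closed convex union of cross-sections $\phi_rB_r\times\{\phi_r\}$, so they apply unchanged. Frozen blocks contribute nothing to the last sum in \eqref{eq:prox}. Hence Theorem~\ref{thm:main} holds for this dual with $\rho^2$ replaced by $\sum_{r\le R_1}\rho_r^2$ in \eqref{eq:nu}. For $R_1=0$ and $W=I$ we get $\nu=N^2$, which is the $O(N^2R\log\frac1\epsilon)$ bound of \cite{ENV} for DSFM.

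\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

Section~\ref{app:proofs} proves the results of the paper from (F1)--(F3). Section~\ref{app:const} contains two examples about constants, which the proofs do not use.

\section{Proofs for Linear Convergence}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:prox}}
The tuples $y'\in\prod_r\phi'_rB_r$ with $\sum_ry'_r=s$ form a nonempty polytope. Let $y'$ minimize $\frac12\|y-y'\|_{I(V)}^2$ over it. Put $\Delta=y-y'$, and let $E$ denote the bracket in \eqref{eq:prox}. By (F2), there is a $u\in\R^N$ such that, for every $r$,
\begin{equation}\label{eq:kkt}
y'_r\ \text{ maximizes }\ \langle v_r,\cdot\,\rangle\ \text{ over }\ \phi'_rB_r,\qquad\text{where }\ v_r=u+V\Delta_r .
\end{equation}
For $t\in\R$ and $x\in\R^N$, let $\sigma_t(x)$ be the vector whose $i$th entry is $1$ if $x_i>t$ and $-1$ otherwise. Define
\[
G(t)=\sum_{r}\big\langle\Delta_r,\ \sigma_t(v_r)-\sigma_t(u)\big\rangle .
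\]
Since $\int_\R[\sigma_t(v_r)-\sigma_t(u)]\,dt=2(v_r-u)=2V\Delta_r$, we have
\begin{equation}\label{eq:int}
\int_\R G(t)\,dt=2\|\Delta\|_{I(V)}^2 .
\end{equation}
We bound the height of $G$ and the length of its support.

\medskip\noindent\textbf{Height.}
Fix $r$, take an ordering $i_1,\dots,i_N$ that sorts $v_r$ in nonincreasing order, and let $T_k=\{i_1,\dots,i_k\}$. For every $x$ sorted by this ordering, \eqref{eq:lovasz} and summation by parts give
\[
\phi'_rf_r(x)-\langle y'_r,x\rangle=\sum_{k=1}^{N-1}\big[\phi'_rF_r(T_k)-y'_r(T_k)\big]\,(x_{i_k}-x_{i_{k+1}}).
\]
All factors on the right are nonnegative. For $x=v_r$ the left side is zero by \eqref{eq:kkt} and (F1), so every term has a zero factor. Thresholding preserves the ordering and all ties, so every term also vanishes for $x=\sigma_t(v_r)$. For this $x$ we thus have $\langle y'_r,x\rangle=\phi'_rf_r(x)$. By (F1) we also have $\langle y_r,x\rangle\le\phi_rf_r(x)$ and $|f_r(x)|\le\rho_r$. Since $\sum_r\Delta_r=\sum_ry_r-s$, it follows that
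\begin{equation}\label{eq:height}
G(t)\le\sum_r(\phi_r-\phi'_r)f_r(\sigma_t(v_r))-\Big\langle\sum_ry_r-s,\ \sigma_t(u)\Big\rangle\le E\qquad\text{for all }t .
\end{equation}

\noindent\textbf{Support.}
Let $J_i$ be the smallest closed interval containing $u_i,v_{1,i},\dots,v_{R,i}$. If $t\notin\bigcup_iJ_i$, then $\sigma_t(v_r)=\sigma_t(u)$ for all $r$, and so $G(t)=0$. The length $|J_i|$ is $V_{ii}$ times the difference of two of the numbers $0,\Delta_{1,i},\dots,\Delta_{R,i}$. Two applications of the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:support}
\sum_i|J_i|\le\sum_iV_{ii}\Big(2\sum_r\Delta_{r,i}^2\Big)^{1/2}\le\sqrt{2\tr V}\;\|\Delta\|_{I(V)} .
\end{equation}

By \eqref{eq:int}, \eqref{eq:height} and \eqref{eq:support}, we have $2\|\Delta\|_{I(V)}^2\le E\sqrt{2\tr V}\,\|\Delta\|_{I(V)}$, which implies \eqref{eq:prox}.\qed

\subsection{Proof of Lemma~\ref{lem:wsc}}
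The point of the convex set $AC$ nearest to $b$ is $Az^*$, so the second inequality is (F3).

For the first, write $z^*=(y^*,\phi^*)$ and apply Lemma~\ref{lem:prox} with $\phi'=\phi^*$, $s=\sum_ry_r^*$ and $V=W^{-1}$. The resulting point $z'=(y',\phi^*)$ lies in $C$ and satisfies $Az'=Az^*$, so $z'\in\Xi$. Put $e=\sum_r(y_r-y^*_r)$. Squaring \eqref{eq:prox} and using the Cauchy--Schwarz inequality, we get
\begin{align*}
\|y-y'\|_{I(W^{-1})}^2
&\le\tr(W^{-1})\Big[\|e\|_1^2+\Big(\sum_r\rho_r|\phi_r-\phi_r^*|\Big)^2\Big]\\
&\le\tr(W^{-1})\Big[\tr(W)\,\|e\|_{W^{-1}}^2+\rho^2\|\phi-\phi^*\|^2\Big].
\end{align*}
Adding $\|\phi-\phi^*\|^2$ to both sides gives $\|z-z'\|_\circ^2\le\nu\big(\|e\|_{W^{-1}}^2+\|\phi-\phi^*\|^2\big)=\nu\|A(z-z^*)\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\Phi(z)=g(z)-g^*+d^2(z,\Xi)$. Fix $z\in C$ and a point $z^*\in\Xi$ nearest to it. Let $z^{[r]}$ be the result of updating block $r$ of $z$. Let $h^{[r]}$ agree with $z^*-z$ in block $r$ and vanish in all other blocks, so that $\|Ah^{[r]}\|=\|z_r-z_r^*\|_\circ$.

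As a function of block $r$ alone, $g$ is a constant plus the squared distance minimized in Step~3 of Algorithm~1. Hence (F3), with $K=C_r$ and $w=z_r^*$, gives
\[
g(z^{[r]})+\|z^{[r]}_r-z_r^*\|_\circ^2\le g(z+h^{[r]})=g(z)+2\langle Az-b,Ah^{[r]}\rangle+\|z_r-z^*_r\|_\circ^2 .
\]
Add $\sum_{r'\ne r}\|z_{r'}-z^*_{r'}\|_\circ^2-g^*$ to both sides. Since $d(z^{[r]},\Xi)\le\|z^{[r]}-z^*\|_\circ$, we obtain
\begin{equation}\label{eq:step}
\Phi(z^{[r]})\le\Phi(z)+2\langle Az-b,Ah^{[r]}\rangle .
\end{equation}

Put $\gamma=g(z)-g^*$ and $\eta=\|A(z-z^*)\|^2$. We have $\sum_rh^{[r]}=z^*-z$, and expanding $g(z^*)$ around $z$ shows that $2\langle Az-b,A(z^*-z)\rangle=-(\gamma+\eta)$. Moreover, Lemma~\ref{lem:wsc} and $\nu\ge1$ give
\[
\Phi(z)\le\gamma+\nu\eta=\frac{1+\nu}{2}(\gamma+\eta)-\frac{\nu-1}{2}(\gamma-\eta)\le\frac{1+\nu}{2}(\gamma+\eta).
\]
Averaging \eqref{eq:step} over $r$ therefore yields
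\[
\frac1R\sum_{r}\Phi(z^{[r]})\le\Phi(z)-\frac{\gamma+\eta}{R}\le\Big[1-\frac{2}{R(1+\nu)}\Big]\Phi(z).
\]
For $z=z^{(k)}$, the left side is $\mathbb{E}[\Phi(z^{(k+1)})\mid z^{(k)}]$. The factor in brackets is nonnegative, so the theorem follows by induction on $k$.\qed

\subsection{Proof of Corollary~\ref{cor:deg}}
For $q\in B_r$ and $T=\{i:q_i>0\}$, we have $\|q\|_1=2q(T)-F_r([N])\le2\max_SF_r(S)$. The set $S_r$ is nonempty unless $F_r=0$, so $\rho^2\le4\tr D$. By \eqref{eq:nu},
\[
\nu\le1+\max\{1,4\beta^{-1}\}\tr(D)\tr(D^{-1})\le1+N^2\max\{1,4\beta^{-1}\}\max_{i,j}\frac{D_{ii}}{D_{jj}} .
\]
By Theorem~\ref{thm:main}, any $k\ge\frac12R(1+\nu)\log\frac1\epsilon$ suffices.\qed

\section{Additional Examples}\label{app:const}

\subsection{Sharpness of Lemma~\ref{lem:prox}}
Let $R=N\ge3$, and let $F_r$ be the cut function of the edge $\{r,r+1\}$ of a cycle, with indices modulo $N$. Let $y_r$ have entry $1$ at $r$, entry $-1$ at $r+1$, and zeros elsewhere. Then $B_r=\{\tau y_r:|\tau|\le1\}$ and $\rho_r=2$. Take $\phi=(1,\dots,1)$, $\phi'=(0,1,\dots,1)$ and $s=\sum_ry_r=0$. Vectors $y'_r=\tau_ry_r$ sum to zero only if all $\tau_r$ are equal, and $\phi_1'=0$ forces $\tau_1=0$. So $y'=0$ is the only admissible tuple, and both sides of \eqref{eq:prox} equal $\sqrt{2\tr V}$ for every $V$.

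\subsection{The Rescaling Estimate}
Lemma~B.2 of \cite{LHM}, which enters the derivation of the constant $9/4$, asserts that
\[
\Big\|\sum_r\frac{\phi'_r}{\phi_r}y_r-s\Big\|_1\le\Big\|\sum_ry_r-s\Big\|_1+\frac\rho2\|\phi-\phi'\| .
\]
Consider the cut function of a single edge, so that $N=2$, $R=1$ and $\rho=2$. For $\phi=1$, $\phi'=2$ and $y_1=s=(1,-1)$, the left side is $2$ and the right side is $1$. The estimate does hold with $\rho$ in place of $\rho/2$, so the slip affects only a numerical constant in the original proof. Theorem~\ref{thm:main} shows that the rate stated in \cite{LHM} is correct nonetheless.

\end{document}
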